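# The Speed of Concentration in a Quality Ladder with Many Firms: Increasing Returns, Incentives, and a Shakeout Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary equilibrium describes a large quality-ladder industry when returns to quality are decreasing. When they are increasing, the industry is expected to concentrate. We ask how fast. We study the logit quality ladder of Adlakha, Johari and Weintraub with returns exponent $\theta>1$, with $m$ firms that start on the bottom rung, and with market size proportional to $m$. We assume that investment is unobserved and that maximal investment outpaces depreciation. We also add a positive floor on the probability of innovation, which lies below the depreciation rate and may be arbitrarily small. For every discount factor and every equilibrium in public strategies, including every Markov perfect equilibrium, we prove a shakeout law. With high probability for large $m$, the effective number of firms at date $t$ is $1+m/t$, up to powers of $\log t$, at all large dates up to $\exp(m^\eta)$, for some $\eta>0$. Concentration therefore takes $m^{1+o(1)}$ periods, however strong the increasing returns are.

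## 1 Introduction

Dynamic oligopolies with many firms are commonly studied through *stationary equilibrium* (SE), in which firms optimize against a fixed distribution of rivals. Adlakha, Johari and Weintraub (2015), henceforth AJW, relate this approximation to market structure. In their leading example, a firm of quality $x$ attracts demand in proportion to $x^\theta$. For $\theta<1$ they prove that SE exist, have light tails, and are asymptotically optimal in the finite game. Under increasing returns they suggest that SE may fail to exist and that a few firms will take over the market.

In this paper we ask a question about that second case: *how long does the takeover take, and what does the industry look like in the meantime?* SE cannot answer it, so we work with exact equilibria of the $m$-firm game. These need not be unique, and firms might hold one another back with threats.

Our results assume $\theta>1$, a common start at the lowest quality, and a market of size proportional to $m$. They also assume that the feasible probabilities of innovation are bounded away from zero and lie on both sides of the depreciation rate.

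1. *A shakeout law.* In every equilibrium in public strategies, the Herfindahl index grows like $t/m$, up to powers of $\log t$, until it is of order one. A bounded number of firms then holds almost the whole market, at least until date $\exp(m^\eta)$. Both statements hold with high probability for large $m$.

2. *A time scale independent of returns.* One firm climbing against a stationary fringe would dominate after about $m^{1/\theta}$ periods. In equilibrium, concentration takes $m^{1+o(1)}$ periods for every $\theta>1$.

3. *Limits to collusion.* At the states that drive the shakeout, we determine every firm's investment up to an error too small to offset the noise. This holds for any fixed discount factor.

Section 2 reviews related work. Section 3 defines the model, and Section 4 states the main result. Section 5 studies incentives, Section 6 studies dynamics, and Section 7 concludes. The appendices contain the proofs of the propositions.

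## 2 Related Work

The model descends from Pakes and McGuire (1994). The closest papers are AJW and Weintraub, Benkard and Van Roy (2008, 2011), whose approximation theorems require light tails. Light and Weintraub (2022) and Light (2025) study existence, uniqueness and computation of stationary equilibria. Benkard, Jeziorski and Weintraub (2015) add a designated set of dominant firms. These papers do not give a rate at which dominance emerges.

The idea that quality competition can keep a large market concentrated is due to Shaked and Sutton (1983) and Sutton (1991). Nocke (2007) shows that threats can sustain underinvestment in a dynamic quality game. Flaherty (1980) and Athey and Schmutzler (2001) study the instability of symmetric positions and increasing dominance. Jovanovic and MacDonald (1994), Klepper (1996), and Beraja and Buera (2024) model shakeouts. We know of no earlier two-sided rate of concentration that holds across all equilibria of a many-firm investment game.

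We borrow two ideas. The first is that, under noisy monitoring, few players can influence a common outcome (Green 1980; Fudenberg, Levine and Pesendorfer 1998; Al-Najjar and Smorodinsky 2001). Lemma 2 is a version of this principle, and Lacker (2020) uses related change-of-measure arguments for mean field limits on a fixed horizon. Here the horizon and each firm's stakes grow with $m$, so the principle must be combined with a contraction argument.

The second idea is a moving critical size, as in the theory of Ostwald ripening (Lifshitz and Slyozov 1961). Bartolucci and Bauermann (2026) apply this picture to agents who exchange wealth by a fixed rule. In our model the law of motion must be derived from equilibrium.

## 3 Preliminaries and Definitions

### 3.1 The Quality Ladder

*States.* There are $m$ firms, and time is discrete. Firm $i$ has quality level $x_{i,t}\in\{1,2,\dots\}$, with $x_{i,0}=1$. This is AJW's state plus one.

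*Actions.* An investment $a$ costs $da$ and succeeds with probability $p=\alpha a/(1+\alpha a)$, where $d,\alpha>0$. We treat $p\in[\underline p,\bar p]$ as the action. Its cost is $k(p)=dp/(\alpha(1-p))$.

*Transition dynamics.* Given the actions, successes $S_{i,t}\sim\mathrm{Bernoulli}(p_{i,t})$ and depreciation shocks $D_{i,t}\sim\mathrm{Bernoulli}(\delta)$ are drawn independently, and
$$x_{i,t+1}=\max\{1,\;x_{i,t}+S_{i,t}-D_{i,t}\}.$$

*Payoffs.* Firm $i$ has *weight* $w_i=x_i^\theta$ and *share* $s_i=w_i/W$, where $W=\sum_jw_j$. Put $W_{-i}=W-w_i$ and $z_i=\log(w_i/W_{-i})$. The market size is $M=\tilde c(m-1)$, with $\tilde c>0$. The period payoff is $\pi_i-k(p_i)$, discounted by $\beta\in(0,1)$, where $\pi_i=Mg(z_i)$ and
$$g(z)=e^z\qquad\text{or}\qquad g(z)=\log(1+e^z).$$
The first choice is AJW's payoff, evaluated at the empirical distribution of rivals. The second is the exact Bertrand profit when firms set personalized prices for logit consumers with quasilinear utility. The two have the same many-firm limit, and all our results cover both.

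**Assumption 1.** $\theta>1$ and $0<\underline p<\delta<\bar p<1$.

We maintain this assumption throughout. AJW have $\underline p=0$; we discuss the floor in Section 4.

### 3.2 Equilibrium

A *history* lists all past shocks $(S_{j,t},D_{j,t})$. Investments are not observed. A *public strategy* maps histories to actions.

**Definition 1.** An *equilibrium* is a profile of public strategies in which each firm's strategy is optimal after every history.

Every Markov perfect equilibrium, symmetric or not, is an equilibrium in this sense. Equilibria exist: finite-horizon truncations can be solved backward, because each stage game is continuous and concave in own action, and a pointwise subsequential limit is an equilibrium.

Constants $c,C>0$ may change from line to line. They never depend on $m$ or on the equilibrium.

## 4 Main Result

**Theorem 1 (Shakeout law).** *Suppose Assumption 1 holds. There are $C,\eta>0$, and for every $\varepsilon>0$ there are $t_0,m_0$, with the following property. For $m\ge m_0$ and in every equilibrium, with probability at least $1-\varepsilon$, simultaneously for all $t_0\le t\le\exp(m^\eta)$:*

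1. *some set of at most $C\big(1+m(\log t)^7/t\big)$ firms has combined share at least $1-\min\{t,m\}^{-\eta}$;*
2. *no firm's share exceeds $Ct(\log t)^{7(\theta-1)}/m$.*

The *effective number of firms* is the inverse Herfindahl index, $N_t=1/\sum_is_{i,t}^2$. The Cauchy–Schwarz inequality and the bound $\sum_i s_i^2\le\max_i s_i$ give the following.

**Corollary 1.** *On the same event and at the same dates,*
$$\frac{m}{Ct(\log t)^{7(\theta-1)}}\;\le\;N_t\;\le\;C\Big(1+\frac{m(\log t)^7}{t}\Big).$$

*Discussion.* Under Assumption 1 there is no SE. Against a distribution with finite $\theta$-moment, high-quality firms invest fully, so the quality process is transient. Against an infinite moment, profits vanish and the invariant law has a geometric tail. Nevertheless, the theorem shows that the market stays fragmented for almost $m$ periods.

The floor cannot simply be dropped. If $\underline p=0$ and $d$ is large, a firm at level 1 never invests, since its discounted profit is at most $\tilde c\sum_n\beta^n(1+n)^\theta$. The industry then never moves.

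The proof follows the *break-even quality* $L$, defined by
$$L^{\theta-1}=\frac{(1-\beta)k'(\delta)}{\beta\theta}\cdot\frac WM.\tag{1}$$
Informally, a firm at level $L$ that takes $W$ as given invests just enough to offset depreciation. If $N$ firms near this level share the market, then $NL^\theta\asymp W\asymp mL^{\theta-1}$. Thus $N\asymp m/L$, and $\theta$ cancels. The main task is to show that $L$ grows almost linearly in time.

## 5 Theory: Incentives

In this section we describe investment in an arbitrary equilibrium. At any given history, firm 1 denotes a largest firm. We begin with firms far below the break-even quality, and with the first periods of the game.

**Proposition 1.** *There is $\kappa_0\in(0,1/2)$ such that, at every history, every firm with $x_i<\kappa_0\min\{L,m\}$ chooses $\underline p$.*

**Proposition 2.** *There is $C$ such that, for each fixed $B$ and uniformly over histories with all levels at most $B$, all but $o(m)$ firms satisfy $\bar p-p_i\le C(L/x_i)^{\theta-1}$.*

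The next result is the central one. Given constants $K,L_*\ge 3$, call a state *regular* if
$$L\ge L_*,\qquad x_1\le L\log^9L,\qquad W_{-1}\ge KL^\theta.$$

**Proposition 3.** *There are $\rho\in(0,1/4)$, $b>0$, $K$ and $L_*$ such that, at every history with a regular state:*

*(a) $p_i\ge\delta+b$ if $x_i\ge(1+\rho)L$, and $p_i\le\delta-b$ if $x_i\le(1-\rho)L$;*

*(b) if $x_i\ge x_j$, then*
$$p_i-p_j\ge b\min\{1,(x_i-x_j)/L\}\,\mathbf 1\{|x_j/L-1|\le2\rho\}-L^{-2/3}.$$

We fix these constants, taking $b$ so small that $\underline p\le\delta-b$ and $\delta+3b\le\bar p$.

The size of the error in (b) matters. Over $L$ periods, noise separates two firms by about $L^{1/2}$, whereas strategic effects move them by only $O(L^{1/3})$. A cartel therefore cannot keep its members level with one another.

The last result concerns the end of the shakeout. Put
$$a=\frac{(\theta-1)^2}{4\theta^3},\qquad \eta_0=\frac a{8\theta},\qquad B_m=m^{(1+a)/\theta}.$$

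**Proposition 4.** *Fix $K_*$ and let $m$ be large. If at most $K_*$ firms are above level $2m^{\eta_0}$ and $x_1\in[B_m,2B_m]$, then firm 1 chooses $\bar p$.*

## 6 Theory: Dynamics

The industry passes through three phases. Given $K_*$, call a state *settled* if $L\ge\sqrt m$ and at most $K_*$ firms are above level $m^{\eta_0}$. Let $\sigma$ be the first date with a settled state, and put $\eta=\eta_0/2$.

**Proposition 5 (Takeoff).** *There is $c>0$ such that for every $t_1$ there is $t_2$ for which, with probability $1-o(1)$ as $m\to\infty$, $L_t\ge ct$ at some $t\in[t_1,t_2]$.*

**Proposition 6 (Shakeout).** *There are $K_*,c,C$, and for every $\varepsilon>0$ there are $t_0,m_0$, such that for $m\ge m_0$ the following holds with probability at least $1-\varepsilon$. We have $t_0\le\sigma\le Cm\log^7m$. For $t_0\le t\le\sigma$, part 1 of Theorem 1 holds and $L_t\ge ct/\log^7t$.*

**Proposition 7 (Persistence).** *From any history with a settled state, with probability $1-o(1)$, throughout the next $\exp(m^\eta)$ periods the highest level is at least $B_m$ and at most $K_*$ firms are above $2m^{\eta_0}$.*

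*Proof of Theorem 1.* Up to date $\sigma$, Proposition 6 gives part 1. It also gives part 2, since $s_{i,t}\le C(1+t)^\theta/(mL_t^{\theta-1})$.

At date $\sigma$ some share is at least $1/(2K_*)$. After enlarging $C$, the bound in part 2 therefore exceeds one at all later dates. By Proposition 7, after date $\sigma$ the firms outside the largest $K_*$ have combined share at most $Cm^{a/8-a}\le m^{-\eta}$. ∎

## 7 Conclusions

In the quality ladder with increasing returns and an innovation floor, all equilibria share one rate of concentration, up to logarithms. We leave three questions open.

1. *Logarithms.* We have not optimized their powers, and we do not know whether $L_t/t$ converges in the many-firm limit.
2. *Other regimes.* We do not treat $\theta=1$, entry and exit, or dates beyond $\exp(m^\eta)$.
3. *Observed investment.* Propositions 2 and 3 use imperfect monitoring. We do not know whether the law survives when investments are public.

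## A Preliminary Lemmas

Put $\mu_i=Mg'(z_i)$. This equals $Ms_i/(1-s_i)$ for the first payoff and $Ms_i$ for the second. Both payoffs satisfy $0\le g''\le g'\le g$.

In $n$ periods a level changes by a factor of at most $1+n$. Hence $w_i,W,W_{-i},L,\pi_i$ and $\mu_i$ change by factors of at most $(1+n)^C$. Discounting absorbs these factors, and we use this without further comment.

We couple strategies by writing $S_{i,t}=\mathbf 1\{U_{i,t}\le p_{i,t}\}$ with independent uniform variables $U_{i,t}$. Let $V_i$ be the equilibrium continuation value. By the Bellman inequality, firm $i$ cannot earn more than $V_i$ even if it observes the past uniforms.

For a function $F$ of next period's history, put
$$\Delta_iF=E[F\mid S_i=1]-E[F\mid S_i=0].$$
Since $0<\underline p\le\bar p<1$, we have $|\Delta_iF|\le C\,E|F|$. Let $P(v)$ be the maximizer of $pv-k(p)$ over $[\underline p,\bar p]$.

**Lemma 1.** *In equilibrium, $p_i=P(\beta\Delta_iV_i)$. The function $P$ is nondecreasing, has slope at least $c$ on $(k'(\underline p),k'(\bar p))$, and satisfies $|P(v')-P(v)|\le C|v'-v|/v$ for $v>0$.*

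*Proof.* The first claim is one-period optimality. The function $P$ is the inverse of $k'$, truncated to $[\underline p,\bar p]$, so it is Lipschitz and has the stated slope. This gives the last bound for $v\le2k'(\bar p)$. For larger $v$, the left side vanishes unless $|v'-v|\ge v/2$. ∎

**Lemma 2.** *If $\phi_1,\dots,\phi_m$ are pairwise uncorrelated with variances at most $v$, then $\sum_i\mathrm{Cov}(\phi_i,X)^2\le v\,\mathrm{Var}(X)$.*

*In particular, suppose $|X|\le1$ and $X$ is determined by the next $n$ periods. Let $E^i$ denote expectation after some unilateral deviation by firm $i$ to a public strategy. Then $\sum_i(E^iX-EX)^2\le C^n$. If $n=1$, then also $\sum_i(\Delta_iX)^2\le C$.*

*Proof.* The first claim is Bessel's inequality. The $n$-period likelihood ratio $\Lambda_i$ of firm $i$'s deviation is at most $C^n$ and has mean one. For $i\ne j$, the product $\Lambda_i\Lambda_j$ is the likelihood ratio of the joint deviation, so it too has mean one. Now take $\phi_i=\Lambda_i$. For the last claim, take $\phi_i=S_i$. ∎

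## B Incentives: Proofs

In each proof we restart the clock at the history under consideration. Quantities without a date refer to that history.

### B.1 Proof of Proposition 1

Write $\bar L=\min\{L,m\}$. For $y\in[0,1]$, consider the following assertion: at every history, $p_i>\underline p$ implies $x_i\ge(\kappa_0\bar L)^y$. It is true for $y=0$. We show that it passes from $y$ to $(\theta-1+y)/\theta$. Iterating then proves it for $y=1$.

Suppose $p_i>\underline p$. We may assume $1\le x_i<\kappa_0\bar L$. For small $\kappa_0$, this gives $s_i\le1/2$, and so $\mu_i\le Cx_i^\theta/L^{\theta-1}$. Put $X=(\kappa_0\bar L)^y\le x_i$.

From any successor history, couple each rival $j$ with the path $\underline x_j$ on which it always chooses $\underline p$. The two paths differ by at most $n$ at date $n$. If they differ at all, the assertion for $y$ gives $\underline x_{j,n}\ge X(1+n)^{-C}$. So, whatever firm $i$ does,
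$$0\le\log W_{-i,n}-\log\underline W_{-i,n}\le C(1+n)^C/X.$$

Let $v_i$ be firm $i$'s optimal value against the paths $\underline x_j$. It follows that $|V_i-v_i|\le C\mu_i/X$ at every successor history. Copying actions keeps two adjacent starting levels within one step of each other, so $\Delta_iv_i\le C\mu_i/x_i$.

By Lemma 1, $k'(\underline p)\le C\mu_i/X$. Thus $x_i^\theta\ge cL^{\theta-1}X$, with $c$ independent of $y$ and $\kappa_0$. Taking $\kappa_0^{\theta-1}\le c$ completes the step. ∎

### B.2 Proof of Proposition 2

Put $Q_n=M/W_n\le\tilde c$. For fixed $n$, we have $\pi_{i,n}=x_{i,n}^\theta Q_n+o(1)$ uniformly. Also $\pi_{i,n}\le\tilde c(B+n)^\theta$ for all $n$.

Let $\bar x_{i,n}$ be the coupled path on which firm $i$ always chooses $\bar p$. Let $E^i$ and $\Lambda_i$ refer to this deviation. For fixed $n$, each of the families $(\bar x_{i,n}^\theta)_i$ and $(\Lambda_ix_{i,n}^\theta)_i$ is bounded and pairwise uncorrelated, with means $E\bar x_{i,n}^\theta$. For the second family, this holds because two firms that both deviate to $\bar p$ move independently.

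By Lemma 2, the average over $i$ of
$$\big|E[\bar x_{i,n}^\theta Q_n]-E^i[x_{i,n}^\theta Q_n]\big|$$
tends to zero. The deviation is unprofitable, so all but $o(m)$ firms satisfy
$$\sum_n\beta^nE\big[(\bar x_{i,n}^\theta-x_{i,n}^\theta)Q_n\big]\le\frac{k(\bar p)}{1-\beta}+1.$$
Every term is nonnegative. The term $n=1$ is at least $c(\bar p-p_i)(x_i/L)^{\theta-1}$. ∎

### B.3 Proof of Proposition 3

Here $o(1)$ refers to $L\to\infty$. The constants $c,C$ do not depend on $K$, or on the numbers $A,N$ chosen below. Put $T=\lceil\log^2L\rceil$.

**Step 1: Linearization.** Hölder's inequality gives
$$\sum_jx_j^{\theta-1}\le W(m/W)^{1/\theta}\le CWL^{-(\theta-1)/\theta}.$$
Regularity gives $W\le(1+\log^{9\theta}L)W_{-1}$. Hence $\sum_j|w_{j,t}-w_j|=o(W_{-1})$ for $t\le T$, on every path. Also, $KL^\theta\le W$ forces $L\le m$ when $K$ is large.

Call firm $j$ *passive* if $x_j\le\kappa_0L/2$, and *active* otherwise. By Proposition 1, passive firms choose $\underline p$ through date $T$, whatever happens.

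Put $q_{ij}=s_j/(1-s_i)$ for $j\ne i$, and $q_{ii}=0$. Put $\omega_j=s_j(1-s_j)/\Sigma$, where $\Sigma=\sum_js_j(1-s_j)$. We have $1-s_1\le\Sigma\le2(1-s_1)$, and $s_j\le1/2$ for $j\ne1$. Therefore
$$s_j\le4\omega_j,\qquad q_{ij}\le4\omega_j,\qquad \sum_i\omega_iq_{ij}=\omega_j,\qquad \omega_j\le\frac{w_j}{W_{-1}}.\tag{2}$$

In the rest of Steps 1–4, indices range over active firms. A hat denotes evaluation at the state in which passive firms have their current levels and active firms have their date-0 levels. Then $\hat\mu_{i,t}=(1+o(1))\mu_i$ and $\hat q_{ij,t}=(1+o(1))q_{ij}$.

Active log-weights move by $O(T/L)$. As a function of the log-weights, $z_i$ has first and second derivatives that are bounded with respect to the sup norm. Taylor's theorem therefore gives, for $t\le T$,
$$\pi_{i,t}=\hat\pi_{i,t}+\theta\hat\mu_{i,t}\Big[\frac{x_{i,t}-x_i}{x_i}-\sum_j\hat q_{ij,t}\frac{x_{j,t}-x_j}{x_j}\Big]+O(\mu_iT^2/L^2).\tag{3}$$

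The *linearized game* drops this remainder, all profits after date $T$, and all costs from date $T$ on. We have $\mu_i\ge cL$ and $\pi_i/\mu_i\le1+\log^{9\theta}L$. So linearization changes any continuation payoff at date $t\le T$ by $O(\mu_i\nu_t)$, where
$$\nu_t=L^{-7/4}+L\beta^{(T-t)/2}.$$
Note that $\nu_{t+n}\le\beta^{-n/2}\nu_t$ and $\nu_0\le2L^{-7/4}$.

In the linearized game, the part of firm $i$'s continuation payoff that depends on strategies is
$$E_t\sum_{n=t}^{T-1}\beta^{n-t}\Big[\Gamma_{i,n}p_{i,n}-k(p_{i,n})-\sum_j\Gamma_{ij,n}p_{j,n}\Big],$$
where
$$\Gamma_{i,t}=\frac\theta{x_i}E_t\sum_{n=t+1}^T\beta^{n-t}\hat\mu_{i,n},\qquad \Gamma_{ij,t}=\frac\theta{x_j}E_t\sum_{n=t+1}^T\beta^{n-t}\hat\mu_{i,n}\hat q_{ij,n}.$$
These coefficients depend only on the shocks of passive firms. Define the reference actions $p^*_{i,t}=P(\Gamma_{i,t})$, and the *shortfalls*
$$e_{i,t}=\theta\,(p^*_{i,t}-p_{i,t})/x_i.$$

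**Step 2: Surpluses.** Let $V_{i,t}^*$ be the linearized payoff when all active firms use their reference actions. Put $u_{i,t}=(V_{i,t}-V^*_{i,t})/\mu_i$. Since $\beta\Delta_iV^*_{i,t+1}=\Gamma_{i,t}\ge c\mu_i/x_i$, Lemma 1 gives
$$|e_{i,t}|\le C|\Delta_iu_{i,t+1}|.\tag{4}$$

Let $\gamma_t=\sum_{n=1}^{T-t}\beta^n$. Firm $i$'s normalized gain from its rivals' shortfalls is
$$G_{i,t}=\mu_i^{-1}\sum_j\Gamma_{ij,t}(p^*_{j,t}-p_{j,t})=\gamma_t\sum_j(1+o(1))q_{ij}e_{j,t}.$$
Its normalized loss from its own shortfall is
$$\lambda_{i,t}=\mu_i^{-1}\big[\Gamma_{i,t}(p^*_{i,t}-p_{i,t})-k(p^*_{i,t})+k(p_{i,t})\big]\ge0.$$
Let $E^i$ refer to firm $i$'s deviation to $p_i^*$. Then
$$u_{i,t}=E_t\sum_{n=t}^{T-1}\beta^{n-t}(G_{i,n}-\lambda_{i,n})+O(\nu_t),\tag{5}$$
$$u_{i,t}\ge E^i_t\sum_{n=t}^{T-1}\beta^{n-t}G_{i,n}-C\nu_t.\tag{6}$$

Call an active firm *high* if $x_i>AL$, and *middle* otherwise. Let $Y_{\rm hi}$ be the maximum of $\nu_t^{-1}\sum_{j\text{ high}}\omega_j|e_{j,t}|$ over histories of length $t<T$. Define $Y_{\rm mid}$ likewise, and put $Y=Y_{\rm hi}+Y_{\rm mid}<\infty$. By (2) and (4)–(6),
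$$|u_{i,t}|\le C(1+Y)\nu_t,\qquad |e_{i,t}|\le C(1+Y)\nu_t.\tag{7}$$
We will show that $Y$ is bounded.

**Step 3: High firms.** For a high firm, $\Gamma_{i,t}\ge cA^{\theta-1}$. For large $A$, therefore, $p^*_{i,t}=\bar p$ and $e_{i,t}\ge0$. Shortfalls of high firms thus only help their rivals, and (6) gives
$$u_{i,t}\ge-C(1+Y_{\rm mid})\nu_t.\tag{8}$$

A high firm also has $\lambda_{i,t}\ge(1-CA^{1-\theta}-o(1))\gamma_te_{i,t}$. By the identity in (2),
$$\sum_{i\text{ high}}\omega_iG_{i,t}\le(1+o(1))\gamma_t\sum_j\omega_j|e_{j,t}|.$$
So the gains and losses of high firms nearly cancel in (5):
$$\sum_{i\text{ high}}\omega_iu_{i,t}\le C\big[1+Y_{\rm mid}+(A^{1-\theta}+o(1))Y_{\rm hi}\big]\nu_t.$$
By (8), the same bound holds with $|u_{i,t}|$ in place of $u_{i,t}$. By (4), it then holds with $|e_{i,t}|$. Fixing $A$ large, we obtain
$$Y_{\rm hi}\le C(1+Y_{\rm mid}).\tag{9}$$

**Step 4: Middle firms.** A middle firm has $s_i,\omega_i\le\zeta$, where $\zeta=A^\theta/K$ will be small. Define
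$$X_t=\sum_{n=t}^{T-1}\beta^{n-t}\gamma_n\sum_js_je_{j,n}.$$
This variable does not depend on $i$, and $|X_t|\le CY\nu_t$.

For middle $i$ and $j\ne i$, we have $q_{ij}=(1+O(\zeta))s_j$. We bound the term $j=i$ by (7). Then (5) and (6) give
$$|u_{i,t}-E_tX_t|\le|E^i_tX_t-E_tX_t|+C\big[1+(\zeta+o(1))Y\big]\nu_t.$$

The terms of $X_t$ with $n>t+N$ total at most $C\beta^{N/2}Y\nu_t$. Apply Lemma 2 to the remaining terms, and use the Cauchy–Schwarz inequality with $\sum_{i\text{ middle}}\omega_i^2\le\zeta$. This gives
$$\sum_{i\text{ middle}}\omega_i|E^i_tX_t-E_tX_t|\le C\big(C^N\sqrt\zeta+\beta^{N/2}\big)Y\nu_t.$$
Lemma 2 also gives
$$\sum_{i\text{ middle}}\omega_i|\Delta_iE_{t+1}X_{t+1}|\le C\sqrt\zeta\,Y\nu_t.$$

In (4), split $u_{i,t+1}$ into $E_{t+1}X_{t+1}$ and the remainder. We obtain
$$Y_{\rm mid}\le C+C\big(C^N\sqrt\zeta+\beta^{N/2}+o(1)\big)Y.$$
Choose $N$ large, then $K$ large, and then $L_*$ large. Together with (9), this gives $Y\le C$.

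**Step 5: Conclusion.** By (7) at date 0, every active firm satisfies
$$p_i=P(\Gamma_{i,0})+O(x_iL^{-7/4})=P(\Gamma_{i,0})+o(L^{-2/3}).$$
By (1),
$$\Gamma_{i,0}=(1+o(1))\,k'(\delta)\Big(\frac{x_i}L\Big)^{\theta-1}\frac{\mu_i}{Ms_i}.$$
The last factor is at least one, and it is $1+O(1/K)$ when $x_i\le2L$.

Fix $\rho$ so that both numbers $k'(\delta)(1\pm3\rho)^{\theta-1}$ lie in $(k'(\underline p),k'(\bar p))$. Enlarge $K$ and $L_*$ if necessary. Since $P(k'(\delta))=\delta$, part (a) follows.

For active firms with $x_i\ge x_j$, we have $\hat\mu_{i,n}/w_i\ge\hat\mu_{j,n}/w_j$ on every path. Hence $\Gamma_{i,0}\ge(x_i/x_j)^{\theta-1}\Gamma_{j,0}$, and the slope bound in Lemma 1 gives part (b). Both parts are immediate for passive firms. ∎

### B.4 Proof of Proposition 4

Write $B=B_m$ and $T=\lceil\log^2m\rceil$. Our choice of $a$ ensures that $a<1/\theta$ and $m^{2a\theta/(\theta-1)}=o(m/B)$.

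Call the firms above $2m^{\eta_0}$ *incumbents*. For the next $3T$ periods, $W\asymp m^{1+a}$. During these periods the other firms choose $\underline p$, by Proposition 1, and their total weight is $O(m^{1+a/8})$. Payoffs more than $T$ periods ahead contribute $o(1)$.

Let $\bar V_i$ be the value when incumbents always choose $\bar p$ and the others always choose $\underline p$. Bars also denote the corresponding coupled paths. An incumbent can guarantee $\bar V_i-1$ by always choosing $\bar p$. Moreover, $\Delta_i\bar V_i\ge c\mu_i/x_i$. By Lemma 1, incumbent $i$ therefore chooses $\bar p$ provided that
$$\mu_i/x_i\to\infty\quad\text{and}\quad V_i-\bar V_i\le o(\mu_i/x_i)\ \text{ at every successor history.}\tag{10}$$

*Case 1: $W_{-1}\ge m^{1+3a/4}$.* Write $\pi_i=M\phi(s_i)$, where $\phi'(s)$ is $(1-s)^{-2}$ or $(1-s)^{-1}$. Over $T$ periods, $W$ and each incumbent's $W_{-i}$ vary by factors $1+O(m^{-a/2})$. The same is then true of $\phi'(s_i)$.

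For incumbents, $|s_{i,n}-\bar s_{i,n}|\le Cn/B$. The sum of $s_{i,n}-\bar s_{i,n}$ over incumbents is nonpositive. By the mean value theorem,
$$\sum_{i\text{ incumbent}}\frac{V_i-\bar V_i}{\phi'(s_i)}\le Cm^{1-a/2}/B+C.$$
Each term is at least $-1$. On the other hand,
$$\mu_1/x_1=M\phi'(s_1)s_1(1-s_1)/x_1\ge c\,\phi'(s_1)\,m^{1-a/4}/B.$$
So (10) holds for firm 1.

*Case 2: $W_{-1}<m^{1+3a/4}$.* At any of the next $T+1$ dates, consider an incumbent $j\ne1$ with $x_j\ge m^{2a/(\theta-1)}$. It has $\mu_j/x_j\ge cm^a$ and $x_j=o(B)$. Its rivals' choices lower $\log W_{-j}$ by at most $Cn/B$ in $n$ periods. Thus $V_j-\bar V_j\le C\mu_j/B+C$, and firm $j$ chooses $\bar p$ by (10).

Consequently, the only rivals of firm 1 that can leave their barred paths are incumbents that start below $2m^{2a/(\theta-1)}$. Their total weight is $o(m/B)$, while $W_{-1}\ge m-1$ always. Hence $V_1-\bar V_1\le o(\mu_1/B)+C$, and (10) again holds. ∎

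## C Dynamics: Proofs

### C.1 Proof of Proposition 5

Give each firm a coupled random walk, started at 1. Its success probability is $\underline p$ before date $t_1$ and $\delta+2b$ afterward. Call the firm *lucky* if this walk rises in each of the first $t_1$ periods and is at least $bt$ at every date $t\ge t_1$. Firms are lucky independently, with a probability $q>0$ that does not depend on $m$ or $t_2$.

By Proposition 2, there is a constant $A$ such that, at each date $t\le t_2$, all but $o(m)$ of the firms with $x_{i,t}\ge AL_t$ choose $p_{i,t}\ge\delta+2b$.

Suppose $L_t<bt/A$ throughout $[t_1,t_2]$. Then all but $o(m)$ lucky firms stay at or above their walks. With probability $1-o(1)$ there are at least $qm/2$ lucky firms, and then $L_{t_2}^{\theta-1}\ge cq(bt_2)^\theta$. For large $t_2$, this contradicts the supposition. ∎

### C.2 Proof of Proposition 6

Fix a large scale $\ell\le m^2$, and put $H=\log^3\ell$. All dates considered at this scale are at most $\ell^2$. Call firm $i$ *typical* if
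$$\Big|\sum_{n=r}^{t-1}(S_{i,n}-D_{i,n}-p_{i,n}+\delta)\Big|\le\sqrt{t-r}\,\log\ell\qquad\text{for all }r<t\le\ell^2.$$
Call a pair $i,j$ *stuck* if there are $\lceil\ell\log^6\ell\rceil$ consecutive dates at which
$$x_i,x_j\ge2,\qquad |x_i-x_j|\le\sqrt\ell\log^2\ell,\qquad (x_i-x_j)(p_i-p_j)\ge-|x_i-x_j|\,\ell^{-3/5}.$$
Let $\mathcal G_\ell$ be the event that at most $m\ell^{-4\theta}$ firms are atypical and at most $m^2\ell^{-4\theta}$ pairs are stuck. On this event, atypical firms have total weight at most $m$.

**Lemma 3.** *For large $\ell$, $\Pr(\mathcal G_\ell)\ge1-1/\ell$.*

*Proof.* By Azuma's inequality, a firm is atypical with probability at most $2\ell^4e^{-c\log^2\ell}$.

While the three conditions for a pair hold, $(x_i-x_j)^2$ has drift at least $2\delta(1-\delta)-o(1)$. By optional stopping, a run of such dates has expected length at most $C\ell\log^4\ell$, from any history. Iterating Markov's inequality shows that a pair is stuck with probability at most $\ell^2e^{-c\log^2\ell}$. Now apply Markov's inequality to the two counts. ∎

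Typical firms have two properties, which follow from $\sqrt n\log\ell\le bn/2+H-1$. For the first, start from the last visit to level 1 if there is one.

**(F)** Suppose $x_{i,r}\le X-H$, and during $[r,t)$ the firm chooses $p\le\delta-b$ whenever its level is at most $X$. Then $x_{i,t}\le\max\{x_{i,r}-b(t-r)/2,\,0\}+H$.

**(R)** Suppose $x_{i,r}\ge X+H$, and during $[r,t)$ the firm chooses $p\ge\delta+b$ whenever its level is at least $X$. Then $x_{i,t}\ge x_{i,r}+b(t-r)/2-H$.

**Lemma 4.** *There are $C,\kappa>0$ such that the following hold on $\mathcal G_\ell$, for large $\ell$.*

*(a) For $X\ge2H$, at most $C(1+m/X)$ typical firms are above level $X$ at any date.*

*(b) Suppose $\sqrt\ell\le\lambda\le\ell\le m$, $t\le\ell^2/2$ and $L_t\ge\lambda$. Then there is $t'\in[t,t+\lambda]$ such that $L\ge\kappa\lambda$ on $[t,t']$, and every typical firm with $x_{i,t}\le\kappa\lambda$ has $x_{i,t'}\le H$.*

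*Proof.* (a) We may assume $X\le\kappa_0m/2$. Given a date $t$, let $r\le t$ be the last date with $\kappa_0L_r\le2X$; date 0 has this property. By (1), at most $Cm/X$ firms are above $X/3$ at date $r$. By Proposition 1 and (F), no other typical firm is above $X$ at date $t$.

(b) Sum (a) over dyadic ranges of levels. For $X\le m$, the firms that are atypical or at level at most $X$ weigh at most $Cm(H^\theta+X^{\theta-1})$. This is at most $W_t/2$ if $X=\kappa_1\lambda$ with $\kappa_1$ small.

Put $t'=t+\lfloor\kappa_1\lambda/2\rfloor$. The remaining firms keep at least half their levels until $t'$, so $L\ge c\lambda$ on $[t,t']$. Proposition 1 and (F) complete the proof, for small $\kappa$. ∎

**Lemma 5.** *There are $R\ge10$, $K_*$ and $c>0$ such that the following holds on $\mathcal G_\ell$, for large $\ell\le m$. Suppose $L_\tau\ge\ell$ at some date $\tau\le\ell\log^7\ell$. Then there is $\tau'\in[\tau,R\ell\log^7\ell]$ such that $L\ge c\ell$ on $[\tau,\tau']$, and either the state at $\tau'$ is settled, or $L_{\tau'}\ge R\ell$ and $R\ell\le m$.*

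*Proof.* The constants below are chosen in the order $C_1$; $\kappa_2,\kappa_3$; $R$; $\kappa_4$; $C_2,C_3,C_4$; $K_*$. We then take $\ell$ large.

**Step 1: Contenders.** Apply Lemma 4(b) at date $\tau$ with $\lambda=\ell$, and call the resulting date $\tau_1$. Call the typical firms above $\kappa\ell$ at date $\tau$ *contenders*. There are at most $C_1m/\ell$ of them. The other typical firms are at level at most $H$ at $\tau_1$. By (F), they stay at level at most $2H$ as long as $L\ge\sqrt\ell$.

Let $C_2\ge R$. If $\ell\ge m/C_2$, there are no atypical firms, and the state at $\tau_1$ is settled once $K_*\ge C_1C_2$. So assume $\ell<m/C_2$.

Put $\bar t=\lfloor\frac R2\ell\log^7\ell\rfloor$. Let $\tau^*$ be the first date $t\ge\tau_1$ at which $L\ge R\ell$, or $W_{-1}<KL^\theta$, or $t=\bar t$.

**Step 2: The break-even quality does not collapse.** Put $\lambda=\kappa_2\ell$, with $\kappa_2\le\kappa$ small, and put $\kappa_3=3^{-1/(\theta-1)}\kappa_2$. We show by induction that $L_t\ge\kappa_3\ell$ on $[\tau_1,\tau^*]$.

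If this holds before date $t$, the states on $[\tau_1,t)$ are regular. Suppose $L_t<\lambda$, and let $r<t$ be the last date with $L_r\ge\lambda$. At date $r$, the firms that are atypical or at level at most $3\lambda$ weigh at most
$$C_1(m/\ell)(3\lambda)^\theta+CmH^\theta\le W_r/2,$$
provided $\kappa_2$ is small. By Proposition 3(a) and (R) with $X=2\lambda$, every other firm loses at most $H+1$ levels by date $t$. Hence $W_t\ge W_r/3$, as required.

**Step 3: Most contenders fall.** Suppose $\tau^*=\bar t$. Put $\tau_2=\tau_1+\lceil3\ell\log^6\ell\rceil$ and $n_*=\kappa_4m/\ell$. We claim that, for any fixed $\kappa_4>0$ and large enough $C_2$, at most $n_*$ typical firms are above $2H$ at date $\tau_2$.

Suppose there are more, and call them *survivors*. By Step 2, Proposition 1 and (F), each survivor is above $c\ell$ throughout $J=[\tau_1,\tau_2-\ell]$.

*We first select a pair.* By Proposition 3(b) and typicality, a survivor that leads another by $\ell^{2/3}$ stays ahead of it for the rest of $J$. Rank the survivors by their levels at the end of $J$. If a firm in the lower half ever exceeded $C_3\ell$ during $J$, the entire upper half would be above $C_3\ell-\ell^{2/3}$ at that date. For large $C_2$ and $C_3$, this contradicts Lemma 4(a). So the lower half stays in $[c\ell,C_3\ell]$.

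The lower half contains at least $n_*^2/10>m^2\ell^{-4\theta}$ pairs, so one of them is not stuck. This pair satisfies the first and third conditions in the definition of a stuck pair throughout $J$. Its gap therefore exceeds $\sqrt\ell\log^2\ell$ within the first $\lceil\ell\log^6\ell\rceil$ dates of $J$. Let $j$ be the lower firm at that date.

*We next show that firm $j$ is often near the break-even quality.* The $\theta$-norm of the contenders' levels changes by at most $(C_1m/\ell)^{1/\theta}$ per period, which is a relative change of at most $C/\ell$. The other firms weigh $o(W)$. Hence $y_t=x_{j,t}/L_t$ satisfies
$$|\log y_t-\log y_r|\le C|t-r|/\ell+o(1)\qquad\text{for }r,t\in J.\tag{11}$$

Consider a block of $\lceil C_4\ell\rceil$ dates in $J$, where $C_4=4C_3/b$. We cannot have $y\ge1+\rho$ throughout the block, or $y\le1-\rho$ throughout it. In either case Proposition 3(a) and typicality would move firm $j$ by more than $C_3\ell$. By (11), $y$ therefore visits $[1-\rho,1+\rho]$, and it lies in $[1-2\rho,1+2\rho]$ on at least $c\ell$ dates of the block.

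*Finally, we show that the gap grows geometrically.* Suppose a block starts with gap $h\ge\sqrt\ell\log^2\ell$. Over the block, the noise and the error term in Proposition 3(b) total $O(\sqrt\ell\log\ell)=o(h)$. So the gap stays above $h/2$. On $c\ell$ dates, the main term in Proposition 3(b) is at least $ch/\ell$. The block therefore ends with gap at least $(1+c)h$.

After $O(\log\ell)$ blocks, which fit inside $J$, the gap exceeds $C_3\ell$. This contradiction proves the claim.

**Step 4: The remaining firms climb.** Continue to suppose $\tau^*=\bar t$. At date $\tau_2$, the firms that are atypical or at level at most $3R\ell$ weigh at most
$$n_*(3R\ell)^\theta+CmH^\theta\le W_{\tau_2}/2,$$
provided $\kappa_4$ is small in terms of $R$.

The other firms are at level at most $2\ell\log^7\ell$. By Proposition 3(a) and (R) with $X=2R\ell$, each multiplies its level by at least $bR/16$ by date $\bar t$. Therefore $L_{\bar t}\ge cR^{\theta/(\theta-1)}\ell$, with $c$ independent of $R$. For large $R$, this gives $L_{\bar t}\ge R\ell$.

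**Step 5: Conclusion.** If $L_{\tau^*}\ge R\ell$, take $\tau'=\tau^*$. Otherwise, Step 4 shows that $W_{-1}<K(R\ell)^\theta$ at date $\tau^*$. Only boundedly many firms are then above $\kappa\kappa_3\ell$.

Moreover, $cm\ell^{\theta-1}\le W_{\tau^*}\le C(\ell\log^7\ell)^\theta$. Hence $\ell\ge m^{3/4}$, and no firm is atypical. Apply Lemma 4(b) at $\tau^*$ with $\lambda=\kappa_3\ell$. It gives a date $\tau'\le\tau^*+\ell$ whose state is settled, for large $K_*$. ∎

*Proof of Proposition 6.* Choose $\ell_0$ large. By Lemma 3, with probability at least $1-\varepsilon/2$, the event $\mathcal G_\ell$ holds for every power $\ell$ of $R$ in $[\ell_0,m^2]$.

Take $t_1$ large. With probability $1-o(1)$, Proposition 5 gives $\tau\in[t_1,t_2]$ with $L_\tau\ge c\tau$. The largest power $\ell$ of $R$ not exceeding $c\tau$ then satisfies the hypothesis of Lemma 5.

Iterate that lemma, multiplying $\ell$ by $R$ each time. The iteration reaches a settled state by date $Rm\log^7m$. On each of its intervals, $L_t\ge c\ell$ and $t\le R\ell\log^7\ell$. Hence $L_t\ge ct/\log^7t$ for $t_2\le t\le\sigma$. Put $t_0=2t_2$. For large $m$ we have $\sigma\ge t_0$, because $L_t\le C(1+t)^C$.

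Now fix $t\in[t_0,\sigma]$, and use a power $\ell$ of $R$ in $[t,Rt]$. Put $\lambda=ct/\log^7t$, with $c$ so small that $\min\{L,m\}\ge\lambda$ on $[t/2,t]$. By Lemma 4(a), at most $C(1+m/\lambda)$ typical firms are above $\kappa_0\lambda/2$ at date $\lceil t/2\rceil$. By Proposition 1 and (F), the other typical firms are at level at most $H$ at date $t$. Together with the atypical firms, they have share at most $CH^\theta\lambda^{1-\theta}\le t^{-\eta}$. ∎

### C.3 Proof of Proposition 7

In a settled state, $W\ge cm^{1+(\theta-1)/2}$. Since $a<(\theta-1)/2$, the highest level exceeds $2B_m$. Stop when the highest level falls below $B_m$, or when a firm that started at or below $m^{\eta_0}$ exceeds $2m^{\eta_0}$.

Before stopping, $L\ge cm^{a/(\theta-1)}$. So the firms that started low choose $\underline p$, by Proposition 1. From any given date, a walk with drift $\underline p-\delta<0$ ever gains $m^{\eta_0}$ levels with probability at most $e^{-cm^{\eta_0}}$.

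By Proposition 4, whenever the highest level lies in $[B_m,2B_m]$ before stopping, its increment dominates a step with drift $\bar p-\delta>0$. So each entry into this interval from above leads to an exit below it with probability at most $e^{-cB_m}$.

A union bound over the $m$ firms and the $\exp(m^{\eta_0/2})$ starting dates shows that stopping has probability $o(1)$. ∎
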